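# Noise-Adaptive Model-Based Reinforcement Learning in Non-Markovian Reward Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks that are judged on the whole history of a system can be modeled as non-Markovian reward decision processes (NMRDPs), in which an automaton monitors a Markovian environment and issues rewards. The QR-Max algorithm of Trapasso, Iocchi and Patrizi learns the two parts separately and is PAC-MDP. Its bound, however, is quadratic in the number of environment states and cubic in $1/\epsilon$, and it profits from a deterministic automaton only when told of it in advance. We present Shuffle-QR-Max, a polynomial-time algorithm that pays for each component of the model according to how random that component is, without being told. For an unknown deterministic automaton it makes
$$\tilde O\Big(\frac{|S||A|}{\epsilon^2(1-\gamma)^3}+\frac{|S||Q|}{\epsilon(1-\gamma)^2}\Big)$$
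steps that are not $\epsilon$-optimal. The general bound interpolates between deterministic and arbitrary components, and one run satisfies it at all accuracies above a chosen floor. We prove a lower bound that matches up to logarithms at every noise level of the automaton, provided the environment is not almost deterministic.

## 1 Introduction

Reinforcement Learning (RL) usually assumes that the reward depends only on the latest transition. A task made of several ordered sub-goals does not fit this assumption, and is better described by a reward machine or a temporal formula [Bacchus et al., 1996; Brafman et al., 2018; Toro Icarte et al., 2022]. The resulting NMRDP is a Markov Decision Process (MDP) on the product $S\times Q$ of environment and automaton states. A learner that ignores the product structure must estimate the same environment $|Q|$ times.

QR-Max [Trapasso et al., 2025] avoids this by keeping one estimate for each environment component $(s,a)$ and one for each automaton component $(q,s')$. Write $\beta=1-\gamma$ and let rewards lie in $[0,1]$. The main theorem of that work bounds the number of non-$\epsilon$-optimal steps by
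$$\tilde O\Big(\frac{|S||A|\,m_E+|S||Q|\,m_Q}{\epsilon\beta^2}\Big).\tag{1}$$
The thresholds $m_E,m_Q$ are inputs. The $\ell_1$ accuracy required there gives $m_E=\tilde O(|S|/(\epsilon^2\beta^4))$. Likewise $m_Q=\tilde O(|Q|/(\epsilon^2\beta^4))$, unless the automaton is known to be deterministic, in which case $m_Q=1$.

We show that each component can be given its own, much smaller, price. Let the *noise* $\rho_c$ of a component $c$ be the probability that it does not produce its most likely outcome. Our algorithm achieves
$$\tilde O\Big(\frac1{\epsilon\beta^2}\sum_c\Big[1+\frac{\min\{1,\rho_c/\beta\}}{\epsilon\beta}\Big]\Big)\tag{2}$$
with no knowledge of the $\rho_c$. This improves (1) in three ways.

- **Rate.** Even for the noisiest components, a threshold of order $|S|/(\epsilon^2\beta^4)$ is replaced by $1/(\epsilon\beta)$. There is no burn-in term and no smallness condition on $\epsilon$.
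- **Noise.** A component with $\rho_c\le\epsilon\beta^2$ costs as little, up to logarithms, as a component that QR-Max knows to be deterministic. The price then grows linearly in $\rho_c$ and saturates at $\rho_c=\beta$. Our lower bound shows that both transition points are correct.
- **Accuracy.** The algorithm receives only a floor $\epsilon_0$, which enters (2) logarithmically. The bound holds for all $\epsilon\ge\epsilon_0$ at once.

The difficulty is that environment samples must be reused. One newly seen automaton transition can change the whole value function, and its share of (2) cannot pay for new environment samples. The old samples, however, have influenced which transitions were seen. We handle this dependence by reshuffling the stored samples before each planning call and comparing the plan with samples that the call did not read.

## 2 Related Work

The closest work is that of Trapasso et al. [2025], whose setting and factorization we adopt. It builds on R-Max [Brafman and Tennenholtz, 2002; Strehl et al., 2009]. For a known reward machine, Bourel et al. [2023] and Lin and Zhang [2025] prove average-reward and episodic regret bounds. The latter bound has an optimal leading term and a lower-order term quadratic in $|S|$. Sharing of transition data also appears in factored MDPs [Kearns and Koller, 1999; Tian et al., 2020] and relocatable action models [Leffler et al., 2007].

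For unstructured MDPs, Lattimore and Hutter [2012] prove the lower bound $\Omega(|S||A|/(\epsilon^2\beta^3))$ and match it when each action has two successors. Zhang, Zhou and Ji [2021] match it for polynomially small $\epsilon$ and obtain $\beta^{-5.5}$ in general. Zanette and Brunskill [2019] and Zamir et al. [2026] give regret bounds that adapt to low variance, with worst-case lower-order terms superlinear in $|S|$. Y. Chen et al. [2026] list optimal discounted regret without burn-in as open. Guarantees that hold at all accuracies together were introduced by Dann et al. [2017].

Our proof borrows several ideas.

- The planner's schedule is due to Z. Chen, Lu and Zhang [2026], who extend Sidford et al. [2018] and Jin et al. [2024]. This includes the halving stages, capped updates and dyadic differences, and the control of their variances by Bellman inequalities. They draw fresh samples from a generative model. We adapt the schedule to reused pools of unequal sizes.
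- Counting the possible histories of doubling batches is the technique of Zhang, Chen, Lee and Du [2024].
- Optimism through a small probability of moving to an ideal state goes back to Szita and Lőrincz [2008].
- Subsampling as a protection against adaptivity was studied, for other queries, by Blanc [2023].

The main new tool is Lemma 2, which bounds the total cost of reuse over all shuffles.

## 3 Background

An NMRDP has finite sets $S,A,Q$ and a discount factor $\gamma\in(0,1)$. In state $(s,q)$ the agent chooses an action $a$. The environment draws $s'\sim P_E(\cdot\mid s,a)$ and pays $R_E(s,a,s')$. The automaton then draws $q'\sim P_Q(\cdot\mid q,s')$ and pays $R_{\mathcal A}(q,s',q')$. Both rewards lie in $[0,R]$. As for QR-Max, the agent observes $s'$, $q'$ and the two rewards, and knows none of $P_E,P_Q,R_E,R_{\mathcal A}$. The interaction is one infinite trajectory.

Let $V^*$ be the optimal value function on $S\times Q$. Let $V_t$ be the learner's expected discounted return from step $t$, given the history and its coin tosses so far. Step $t$ is an *$\epsilon$-mistake* if $V_t<V^*(s_t,q_t)-\epsilon$ [Kakade, 2003; Strehl et al., 2009]. Our upper bound also holds when $V_t$ is replaced by the value of the current stationary greedy policy.

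## 4 Charging Each Component for Its Own Noise

There are $N=|S||A|+|S||Q|$ components. Each component $c$ has a law $P_c$ on *outcomes*, which are the states $s'$ or $q'$. Put
$$\rho_c=1-\max_oP_c(o),\qquad \nu_c=\min\{1,\rho_c/\beta\},\qquad N_{\rm eff}=\sum_c\nu_c .$$

**Nodes and moves.** We split each step into two *moves*. The first leads from the environment node $(s,q)$ to the automaton node $[q,s']$. The second, which has a single dummy action, leads to $(s',q')$. A node-action *pair* $u=(x,a)$ uses exactly one component, and there are at most $2|S||Q||A|$ pairs.

Given $u$, a function $f$ of nodes is also a function of the outcome, through the next node. We write $P_uf$ for its true mean. We write $\mu_uf$ and $\mathrm{sd}_\mu(f)$ for its mean and standard deviation under an outcome law $\mu$.

**Costs.** Environment nodes get discount $\gamma_x=(1+\gamma)/2$ and automaton nodes get $\gamma_x=2\gamma/(1+\gamma)$. The product is $\gamma$, and $1-\gamma_x\ge\beta/2$. A move with reward $r$ costs $(1-\gamma_x)l$, where $l=1-r/(2R)$. A trajectory with discounted return $V$ then has discounted cost $1-\beta V/(4R)$. The optimal cost $C^*$ takes values in $[1/2,1]$. With $\bar l_u$ the mean of $l$, define
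$$\mathrm{gap}(u)=(1-\gamma_x)\bar l_u+\gamma_xP_uC^*-C^*(x)\in[0,1/2].$$

### 4.1 Shuffle-QR-Max Algorithm

Given $\epsilon_0\in(0,2R/\beta]$ and $\delta\in(0,1)$, set
$$\theta_0=\frac{\epsilon_0\beta}{200R},\qquad J=\Big\lceil\log_2\frac{16N}{\theta_0^2\beta}\Big\rceil,\qquad L=J+5,\qquad K=2^L,\qquad I=\Big\lceil\log_2\frac{8N^2J^2}\delta\Big\rceil,$$
$$\iota=\ln\frac{144|S||Q||A|NJ^2KI}{\delta},\qquad m=\lceil2000L^2\iota\rceil,\qquad n_j=32m2^j,\qquad\Lambda=32m(I+L^2).$$
Thus $\iota=O(\ln(|S||Q||A|/(\theta_0\beta\delta)))$, and $I,L=O(\iota)$.

In place of a known/unknown label, each component has a *level* $j\in\{0,\dots,J\}$. At level $j\ge1$ it holds a *pool* of $\Lambda2^j$ outcomes with their rewards. A pair $u=(x,a)$ inherits the level of its component, and we put
$$\kappa_u=2^{-j},\qquad g_u=(1-\kappa_u)\gamma_x .$$
The planner acts as if $u$ ended all costs with probability $\kappa_u$.

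**Algorithm 1. Shuffle-QR-Max**

1. Set all levels to $0$ and $\pi\leftarrow\mathrm{Plan}$.
2. At the current node $x$, play $\pi(x)$. If the component used has level $j<J$, append the outcome and reward to its buffer.
3. If that buffer has $\Lambda2^{j+1}$ entries, make it the component's pool, raise the level, start an empty buffer, and set $\pi\leftarrow\mathrm{Plan}$.
4. Return to 2.

The planner reads each pool in consecutive, disjoint *blocks*. Let a block have size $n$ and empirical law $\hat p$. For $f$ with values in $[0,w]$, define
$$\mathrm{LCB}_w(f)=\hat pf-6z\,\mathrm{sd}_{\hat p}(f)-50wz^2,\qquad z=\sqrt{\iota/n}.$$
Let $\mathrm{low}(k)$ be the largest power of two dividing $k$, and let $k^-=k-\mathrm{low}(k)$.

**Algorithm 2. Plan**

1. Shuffle every pool, uniformly and independently.
2. Set $D\leftarrow0$, and $T(u)\leftarrow0$ for pairs of level $0$. Each component of level $j\ge1$ reads $n_j$ entries. Its pairs set $\hat l_u=\max\{1/2,\mathrm{LCB}_1(l)\}$ and $T(u)\leftarrow(1-\kappa_u)(1-\gamma_x)\hat l_u$.
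3. For each stage $i=0,\dots,J-1$, set $w=2^{-i}$, $\eta=w/K$, $D_0=D$ and $E_0=T_0=T$. For $k=1,\dots,K$:
   - Set $D_k(x)=\min\{D_{k-1}(x)+\eta,\ \min_aT_{k-1}(x,a)\}$ for all $x$. Put $\Delta_k=D_k-D_{k^-}$ and $w_k=\eta\,\mathrm{low}(k)$.
   - Each component of level $j\ge1$ with $2^{J-j}\mid k$ reads $n_j\mathrm{low}(k)/K$ entries. Its pairs set $E_k(u)=E_{k^-}(u)+\mathrm{LCB}_{w_k}(g_u\Delta_k)$ and $T_k(u)=\max\{T_{k-1}(u),E_k(u)\}$.
   - All other pairs keep $T_k(u)=T_{k-1}(u)$.

   End the stage with $D\leftarrow D_K$ and $T\leftarrow T_K$.
4. Return $\pi(x)\in\arg\min_aT(x,a)$.

There are at most $NJ+1$ calls to Plan, each taking $O(|S||Q||A|\Lambda2^J)$ operations. The total planning time is therefore polynomial.

### 4.2 Theoretical Guarantees of Shuffle-QR-Max

For the analysis we generate each shuffle in two steps. In a pool of level $j$, first draw $I$ independent uniform subsets of $n_j$ positions, called *holdouts*. Then let the planner read distinct positions drawn uniformly from outside their union. By symmetry, the positions read have the same law as in Algorithm 2. We identify a holdout with its empirical law $\mu$.

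Let $\Theta=\{2^i\theta_0:i\ge0\}\cap(0,1/100]$, so that $|\Theta|\le J$. For $\theta\in\Theta$ put $U_c=1+\nu_c/\theta$. To each call and each $\theta$ we attach a function $F$ of nodes, defined in (A.11). It depends on the samples only through the levels and the entries that this call reads.

**Lemma 1 (Near-Optimality on the Holdouts).** *With probability at least $1-\delta/4$, the following holds for every call and every $\theta\in\Theta$. We have $-7\theta\le F\le1$. If $u=(x,\pi(x))$ has positive level and component $c$, then every holdout $\mu$ of $c$ satisfies*
$$\mathrm{gap}(u)+F(x)\le\gamma_x\mu_uF+3\kappa_uU_c .$$

The *batch* $b=(c,j)$ is the pool that $c$ holds at level $j$.

**Lemma 2 (Cost of Reuse).** *There are numbers $\zeta_b\ge0$, determined by $\theta$, the true model, the current levels and the current pools, such that with probability at least $1-\delta/2$, for every $\theta\in\Theta$:*

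*(a) in every call, every pair $u$ of positive level, with current batch $b$, has a holdout $\mu$ with*
$$\mu_uF\le\ln P_ue^F+\kappa_u(1+\zeta_b);$$

*(b) $\sum_b\max\zeta_b\le N$, where each maximum is over the calls that use $b$.*

**Theorem 3 (Noise-Adaptive PAC-MDP Bound).** *With probability at least $1-\delta$, simultaneously for all $\epsilon\ge\epsilon_0$, the number of $\epsilon$-mistakes of Shuffle-QR-Max is*
$$O\left(\iota^7\left[\frac{NR}{\epsilon(1-\gamma)^2}+\frac{N_{\rm eff}R^2}{\epsilon^2(1-\gamma)^3}\right]\right).$$
*The same bound holds for the number of steps at which its greedy policy is not $\epsilon$-optimal from the current state.*

*Proof Sketch.* Take $\theta$ of order $\epsilon\beta/R$, and charge about $\kappa_u(U_c+\zeta_b)$ for each move below level $J$. By Lemmas 1 and 2(a), a mistake implies an expected charge of at least $\theta$ within $\tilde O(1/\beta)$ steps. A component makes at most $2\Lambda/\kappa_u$ moves at each such level. By Lemma 2(b), all charges therefore sum to $\tilde O(\sum_cU_c)$. Appendix A contains the full proof.

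**Comparison with QR-Max and the Product Space.** Table 1 lists the bounds. No guarantee that depends only on the size of the product MDP can be below $|S||Q||A|/(\epsilon^2\beta^3)$ [Lattimore and Hutter, 2012]. For a deterministic automaton, Theorem 3 is smaller than this by a factor $\min\{|Q|,|A|/(\epsilon\beta)\}$, up to logarithms.

| Algorithm | Automaton | Mistakes |
|---|---|---|
| QR-Max | known to be deterministic | $S^2A/(\epsilon^3\beta^6)+SQ/(\epsilon\beta^2)$ |
| QR-Max | stochastic | $(S^2A+SQ^2)/(\epsilon^3\beta^6)$ |
| Zhang, Zhou and Ji, on $S\times Q$ | any | $SQA/(\epsilon^2\beta^{5.5})$, with $\beta^3$ for very small $\epsilon$ |
| Shuffle-QR-Max | noise $\rho\le\epsilon\beta^2$ | $SA/(\epsilon^2\beta^3)+SQ/(\epsilon\beta^2)$ |
| Shuffle-QR-Max | noise $\epsilon\beta^2\le\rho\le\beta$ | $SA/(\epsilon^2\beta^3)+SQ\rho/(\epsilon^2\beta^4)$ |
| Shuffle-QR-Max | noise $\rho\ge\beta$ | $(SA+SQ)/(\epsilon^2\beta^3)$ |

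*Table 1: Bounds for an arbitrary environment, with $R=1$, logarithms omitted, and sets standing for their sizes. The last three rows describe one algorithm with the same inputs.*

Taking $\epsilon_0=R/n$ and integrating Theorem 3 over $\epsilon$ also bounds the cumulative loss $\sum_{t<n}(V^*(s_t,q_t)-V_t)$ by $\tilde O(R\sqrt{N_{\rm eff}\,n/\beta^3}+RN/\beta^2)$.

## 5 Lower Bound: The Price of Noise

The next result applies even to learners that know $\epsilon$ and the noise levels.

**Theorem 4 (Matching Lower Bound).** *Let $|S|\ge3$, $|A|,|Q|\ge2$, $\gamma\ge1/2$ and $\epsilon\le R/(1536\beta)$. Let $\rho_E\ge384\epsilon\beta^2/R$ and $\rho_Q\ge0$, and put $\nu_E=\min\{1,\rho_E/\beta\}$ and $\nu_Q=\min\{1,\rho_Q/\beta\}$. For every learner there is an NMRDP, with noise at most $\rho_E$ in every environment component and at most $\rho_Q$ in every automaton component, on which the learner makes*
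$$\Omega\left(\frac{NR}{\epsilon(1-\gamma)^2}+\frac{(|S||A|\nu_E+|S||Q|\nu_Q)R^2}{\epsilon^2(1-\gamma)^3}\right)$$
*$\epsilon$-mistakes with probability at least $1/64$.*

The proof is in Appendix B. Taking $\rho_E=1$ and $\rho_Q=0$ gives the principal setting of QR-Max. Theorems 3 and 4 thus determine its minimax sample complexity up to logarithmic factors.

## 6 Conclusions

We replaced the two thresholds in the QR-Max bound by a separate price for each component. One algorithm attains these prices without knowing the noise, and they are optimal up to logarithms in the range of Theorem 4.

The guarantee concerns a new algorithm rather than QR-Max itself. Its constants and logarithmic factors are large, and we make no empirical claim. We also do not claim optimality for almost deterministic environments. Removing the floor $\epsilon_0$ and treating continuous states are left open.

## Appendix A. Detailed Proofs for Shuffle-QR-Max

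### A.1 Notation and Preliminaries

**Probability space.** Draw all $NJ$ batches in advance, with independent entries, and call them $\omega$. The uses of a component reveal its batches in order, followed by further independent outcomes. For each of the at most $2NJ$ calls, independently draw holdouts and a reading sequence for every batch. The levels at a call do not depend on that call's draws.

The number of positions read from a batch depends only on its level. Since
$$\sum_{k=1}^K\mathrm{low}(k)=(L/2+1)K\le LK,\tag{A.1}$$
this number is at most $(1+JL)n_j\le L^2n_j$. The batch has $(I+L^2)n_j$ positions, so there is room for the holdouts.

The joint law of the draws is invariant under permutations of the positions in a batch. Hence, given the positions read so far, the next block is a uniform subset of the unread positions, and so is each single holdout.

**Basic facts.** By induction, $D_k$ and $T_k$ are nondecreasing, $D_k(x)\le T_k(x,a)$, and $0\le\Delta_k\le w_k$. For a pair of level $j\ge1$ let $z_u=\sqrt{\iota/n_j}$. The block read in iteration $k$ has size in $[m,n_j]$, and its parameter $z$ satisfies
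$$z_u\le z\le\tfrac14,\qquad w_kz^2=wz_u^2,\qquad z_u^2\le\frac{\kappa_u}{64000L^2}.\tag{A.2}$$

**Lemma A.1 (Concentration).** *Let $\hat p$ be the empirical law of $n$ draws, either independent from $p$ or without replacement from a population with empirical law $p$. Let $0\le f\le w$ and $z=\sqrt{\iota/n}\le1/4$. With probability at least $1-4e^{-\iota}$,*
$$|\hat pf-pf|\le2z\,\mathrm{sd}_p(f)+wz^2,\qquad|\mathrm{sd}_{\hat p}(f)-\mathrm{sd}_p(f)|\le3wz.$$

*Proof.* Put $d=\mathrm{sd}_p(f)\le w/2$. Bernstein's inequality gives $|\hat pf-pf|\le\sqrt2zd+wz^2\le wz$ with probability at least $1-2e^{-\iota}$. It also holds without replacement, because a continuous convex function of the sample sum has no larger mean without replacement than with it [Hoeffding, 1963, Theorem 4].

Let $r^2=\hat p(f-pf)^2$. Applying the same inequality to $(f-pf)^2$ gives $|r^2-d^2|\le\sqrt2zwd+w^2z^2$. Thus $r\le d+wz$. Also $r\ge d-2wz$: this is trivial if $d\le2wz$, and otherwise follows on dividing by $d$. Finally, $r-|\hat pf-pf|\le\mathrm{sd}_{\hat p}(f)\le r$. ∎

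For a pair $u=(x,a)$ and an outcome law $\mu$, write $\mathcal Lf=g_u\mu_uf-f(x)$.

**Lemma A.2 (Variance of a Difference).** *If $0\le\Delta\le w$ and $\mathcal L\Delta\ge-y$ with $y\ge0$, then*
$$\mathrm{sd}_\mu(g_u\Delta)^2/w\le\mathcal L(\Delta^2/w)+2y.$$

*Proof.* The variance is at most
$$\mu_u(g_u\Delta-\Delta(x))^2=g_u^2\mu_u\Delta^2-\Delta(x)^2-2\Delta(x)\mathcal L\Delta\le\mathcal L(\Delta^2)+2wy.\qquad∎$$

### A.2 Proof of Lemma 1 (Near-Optimality on the Holdouts)

**1. Accurate estimates.** Condition on $\omega$, on the levels at a call, and on the positions read before iteration $k$ of a stage. Then $f=g_u\Delta_k$ is fixed. Apply Lemma A.1 to the next block $\hat p$ and to a holdout $\mu$, both against the unread population. This gives
$$|\mathrm{sd}_{\hat p}(f)-\mathrm{sd}_\mu(f)|\le6w_kz,\qquad|\hat pf-\mu_uf|\le4z\,\mathrm{sd}_\mu(f)+14w_kz^2 .$$
Therefore
$$\mu_uf-10z\,\mathrm{sd}_\mu(f)-100w_kz^2\le\mathrm{LCB}_{w_k}(f)\le\mu_uf-2z\,\mathrm{sd}_\mu(f).\tag{A.3}$$

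Next fix a call index and a batch, without conditioning. The first block and each holdout are i.i.d. samples from $P_c$. Apply Lemma A.1 to $l$ on the first block. On the holdout, apply it to $C^*$ and to the indicator of missing a fixed most likely outcome $o_c$. We obtain
$$\begin{gathered}
\bar l_u-10z_u\mathrm{sd}_{P_c}(l)-100z_u^2\le\hat l_u\le\bar l_u,\\
|\mu_uC^*-P_uC^*|\le2z_u\mathrm{sd}_\mu(C^*)+7z_u^2,\\
1-\mu(o_c)\le(\sqrt{\rho_c}+z_u)^2 .
\end{gathered}\tag{A.4}$$

Take a union bound over calls, pairs and holdouts, over iterations for (A.3), and over levels for (A.4). The failure probability is at most
$$2NJ\cdot2|S||Q||A|\cdot I\cdot(8JK+12J)e^{-\iota}\le\delta/4 .$$
The rest of the proof is deterministic and concerns one call. Let $D^i,T^i$ be the tables after $i$ stages, so that $D=D^J$ and $T=T^J$. At level $0$ we have $g_u=T(u)=0$, and any outcome law may stand in for a holdout.

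**2. Optimism.** Given a pair $u$ of positive level and a holdout $\mu$, let $d=\mathrm{sd}_\mu(C^*)$ and $\lambda=\min\{1,2z_u/d\}$, with $\lambda=1$ if $d=0$. Let $\mu^*$ be the probability law with density $1-\lambda(C^*-\mu_uC^*)$ with respect to $\mu$. Since $\lambda d^2\ge2z_ud-z_u^2$, (A.4) gives
$$\mu^*_uC^*=\mu_uC^*-\lambda d^2\le P_uC^*+8z_u^2 .$$
By Cauchy–Schwarz, $\mu^*_uf\ge\mu_uf-2z_u\mathrm{sd}_\mu(f)$ for every $f$. So the estimate in (A.3) is at most both $\mu_uf$ and $\mu^*_uf$.

Summing along $k,k^-,k^{--},\dots$ bounds each computed $E_k(u)$ by $T_0(u)+g_u\mu_u(D_k-D_0)$. Since $D_k$ is nondecreasing,
$$T_k(u)\le T_0(u)+g_u\mu_u(D_k-D_0).\tag{A.5}$$
Summing over stages gives
$$D^i(x)\le T^i(u)\le T^0(u)+g_u\mu_uD^i.\tag{A.6}$$
Both inequalities also hold with $\mu^*$, and both are trivial at level $0$.

If $u=(x,a)$ is optimal for $C^*$, then
$$T^0(u)+g_u\mu_u^*C^*\le(1-\kappa_u)(C^*(x)+8z_u^2)\le C^*(x),$$
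because $C^*\ge1/2$ and $8z_u^2\le\kappa_u/2$. At level $0$ the left side is zero. Hence $(D-C^*)(x)\le g_u\mu^*_u(D-C^*)$. Since $g_u<1$, evaluating at a maximizer of $D-C^*$ gives
$$0\le D\le C^*\le1.\tag{A.7}$$

**3. Convergence.** Fix one holdout per component. For tables $(D,T)$ define $W\ge0$ as the unique solution of
$$W(x)=\min_a\,[\,T(u)-D(x)+g_u\mu_uW\,],\qquad u=(x,a).$$
Initially $W\le1$, because $T^0(u)\le1-g_u$. We show that a stage which starts with $W\le w$ ends with $W\le w/2$.

*Estimation error.* Let $\mathcal P(k)$ be the set of nonzero terms of $k,k^-,k^{--},\dots$. It has at most $L$ elements. Put $\alpha=1/(64L)$ and
$$v_k(u)=\sum_{p\in\mathcal P(k)}\mathrm{sd}_\mu(g_u\Delta_p)^2/w_p .$$
We have $10z\,\mathrm{sd}\le\alpha\,\mathrm{sd}^2/w_p+25w_pz^2/\alpha$. By (A.2), the error on the left of (A.3) in iteration $p$ is therefore at most $\alpha\,\mathrm{sd}^2/w_p+\kappa_uw/(32L)$.

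Let $k'\le k$ be the largest multiple of $2^{J-j}$. Then $\mathcal P(k')\subseteq\mathcal P(k)$, $T_k(u)\ge E_{k'}(u)$, and $D_k-D_{k'}\le\eta2^{J-j}=\kappa_uw/32$. Consequently
$$T_k(u)\ge T_0(u)+g_u\mu_u(D_k-D_0)-\alpha v_k(u)-\kappa_uw/16.\tag{A.8}$$
This too is trivial at level $0$.

*Variance bound.* Define the slack $y_k(u)=T_0(u)+g_u\mu_u(D_k-D_0)-D_k(x)$. By (A.5), $y_k(u)\ge T_k(u)-D_k(x)\ge0$. With $W$ taken at the start of the stage, the function $W_k=W-(D_k-D_0)$ solves
$$W_k(x)=\min_a[\,y_k(u)+g_u\mu_uW_k\,].$$
Since $T_K-D_K\le y_K$, the solution $W$ for the new tables is at most $W_K$. It remains to bound $W_K$.

We have $\mathcal L\Delta_p=y_p-y_{p^-}\ge-y_{p^-}$ and $y_{p^-}=y_k-\mathcal L(D_k-D_{p^-})$. Lemma A.2 gives
$$v_k(u)\le\mathcal L\Psi_k+2Ly_k(u),\qquad\Psi_k=\sum_{p\in\mathcal P(k)}\Big[\frac{\Delta_p^2}{w_p}-2(D_k-D_{p^-})\Big].\tag{A.9}$$
For $p\in\mathcal P(k)$ we have $\Delta_p^2/w_p\le\Delta_p\le D_k-D_{p^-}\le2w_p$. So the term of index $p$ lies in $[-4w_p,0]$, and $-4w\le\Psi_k\le0$.

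In passing from $\Psi_k$ to $\Psi_{k+1}$, the common terms do not increase and the one new term is nonpositive. The removed terms are those with $p>(k+1)^-$, and their $w_p$ sum to less than $w_{k+1}$. Thus $\Psi_{k+1}\le\Psi_k+4w_{k+1}$.

*Progress.* Put $h_k=W_k+2\alpha\Psi_k$ and $M_k=\max\{w/4,\max_xh_k(x)\}$. We claim that at every node,
$$W_{k+1}(x)+2\alpha\Psi_k(x)\le M_k-\eta .$$
This is immediate if $D_{k+1}(x)=D_k(x)+\eta$. Otherwise some $u=(x,a)$ has $T_k(u)<D_k(x)+\eta$, and (A.8) and (A.9) give
$$y_k(u)/2\le(1-2\alpha L)y_k(u)\le\eta+\kappa_uw/16+\alpha\mathcal L\Psi_k .$$
Combining this with $W_k(x)\le y_k(u)+g_u\mu_uW_k$ yields
$$h_k(x)\le(1-\kappa_u)M_k+2\eta+\kappa_uw/8\le M_k+2\eta-\kappa_uw/8\le M_k-\eta,$$
because $M_k\ge w/4$ and $\kappa_uw\ge32\eta$. Since $W_{k+1}\le W_k$, the claim follows.

Hence $M_{k+1}\le\max\{w/4,M_k-\eta\}+8\alpha w_{k+1}$. As $M_0\le w=K\eta$, (A.1) gives $M_K\le w/4+8\alpha Lw$. Therefore $W_K\le M_K+8\alpha w\le w/2$.

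After $J$ stages we have $W\le2^{-J}$. Since $W\ge0$,
$$T(u)-D(x)\le2^{-J}\le\kappa_u\qquad\text{for }u=(x,\pi(x)).\tag{A.10}$$

**4. The function $F$.** Fix $\theta\in\Theta$. Put $\Delta^i=D^{i+1}-D^i\in[0,2^{-i}]$ and $\psi(t)=t+2\theta t^2$, and define
$$\Psi=\sum_{i<J}\big[2^i(\Delta^i)^2+2D^i\big],\qquad\Phi=D-\frac\theta{3L}\Psi,\qquad F=\psi(C^*)-\Phi-7\theta.\tag{A.11}$$
This definition makes sense for all levels and samples, whether or not Step 1 succeeds. Under (A.7) we have $0\le\Psi\le3J$. Hence $D-\theta\le\Phi\le D$ and $-7\theta\le F\le1$.

Let $u=(x,\pi(x))$ have positive level, let $\mu$ be any of its holdouts, and put $\chi=\theta(1-\gamma_x)+\kappa_uU_c$. Let $d$ be the standard deviation, under $\mu$ or $P_c$, of a function with values in $[0,w]$. We claim that
$$10z_ud\le\frac\theta{3L}\frac{d^2}w+\frac{w\chi}{10}.\tag{A.12}$$

- If $\nu_c=1$, this follows from the AM–GM inequality, since $75Lz_u^2/\theta\le\kappa_u/(10\theta)$.
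- Otherwise $\rho_c=\nu_c\beta$. Centering the function at its value on $o_c$ and using (A.4) gives $d\le w(\sqrt{\rho_c}+z_u)$. So $10z_ud\le w(\sqrt{\rho_c\kappa_u}+\kappa_u)/10$. The claim follows from $\sqrt{\rho_c\kappa_u}\le\theta\beta/2+\kappa_u\nu_c/(2\theta)$.

Since $K^-=0$, iteration $K$ of stage $i$ estimates the whole difference $g_u\Delta^i$, with $z=z_u$. Sum (A.3) over these iterations and use (A.12) and (A.2):
$$T(u)\ge T^0(u)+g_u\mu_uD-\frac\theta{3L}\sum_{i<J}2^i\,\mathrm{sd}_\mu(g_u\Delta^i)^2-\frac\chi4 .$$
By (A.6), $T^0(u)+\mathcal LD^i\ge0$ for every $i$. Therefore $\mathcal L\Delta^i\ge-(T^0(u)+\mathcal LD^i)$, and Lemma A.2 bounds the last sum by $\mathcal L\Psi+2JT^0(u)$. With (A.10) we get $\kappa_u\ge(1-\theta)T^0(u)+\mathcal L\Phi-\chi/4$, that is,
$$\Phi(x)\ge(1-\kappa_u)\big[(1-\gamma_x)(1-\theta)\hat l_u+\gamma_x\mu_u\Phi\big]-\kappa_u-\chi/4 .$$
The bracket is at most $1$, and $\kappa_u\le\chi$. Also $\hat l_u\ge\bar l_u-\theta-\chi/4$ by (A.4) and (A.12), and $\bar l_u\ge\psi(\bar l_u)-2\theta$. Thus
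$$\Phi(x)\ge(1-\gamma_x)(\psi(\bar l_u)-4\theta)+\gamma_x\mu_u\Phi-5\chi/2.\tag{A.13}$$

Let $v=P_uC^*$ and $Y=C^*-v$. By (A.4) and (A.12), $|\mu_uY|\le\theta\mu_uY^2+\chi/4$. Hence
$$\mu_u\psi(C^*)=\psi(v)+(1+4\theta v)\mu_uY+2\theta\mu_uY^2\ge\psi(v)-\chi/2 .$$
Substituting $\Phi=\psi(C^*)-F-7\theta$ in (A.13) now gives
$$\psi(C^*(x))-F(x)\ge(1-\gamma_x)\psi(\bar l_u)+\gamma_x\psi(v)-\gamma_x\mu_uF-3\kappa_uU_c .$$
The function $\psi$ is convex, with $\psi'\ge1$ on $[0,1]$. So the first two terms on the right sum to at least $\psi(C^*(x)+\mathrm{gap}(u))\ge\psi(C^*(x))+\mathrm{gap}(u)$. ∎

### A.3 Proof of Lemma 2 (Cost of Reuse)

Entries held out in one call are read in others, so the errors of different calls are dependent. We therefore define $\zeta_b$ by averaging over a shuffle. Linearity of expectation then lets one common holdout serve all calls.

Fix $\theta$. Let $(G,\sigma)$ be distributed as the first holdouts $G=(G_b)$ and the reading sequences $\sigma=(\sigma_b)$ of all batches in one call. For any level vector $\mathbf j$, reachable or not, (A.11) defines $F=F(\mathbf j,\omega,\sigma)$.

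Let $b=(c,j)$ be a batch used by $\mathbf j$. Let $\mathcal U_c$ be the set of pairs with component $c$, and let $\mu$ be the empirical law of $G_b$. Define
$$Z_b=\frac1{|\mathcal U_c|}\sum_{u\in\mathcal U_c}\exp\big(n_j(\mu_uF-\ln P_ue^F)\big),$$
$$\bar Z_b(\mathbf j,\omega,G)=\mathbb E_\sigma[Z_b\mid G],\qquad\zeta_b(\mathbf j,\omega)=\frac1m\,\mathbb E_G\ln(1+\bar Z_b).$$
Both expectations keep $\omega$ fixed.

**Part (b).** Fix a set $\mathcal B$ of batches and, for each $b\in\mathcal B$, a level vector $\mathbf j_b$ that uses $b$. Condition on $G$ and on all entries of $\omega$ outside $G$.

Every $\sigma$ compatible with $G$ avoids $G$, so each $F(\mathbf j_b,\omega,\sigma)$ is now fixed. Each summand of $Z_b$ is a product, over the entries in $G_b$, of independent factors $e^F/P_ue^F$ with mean one. Thus $\bar Z_b(\mathbf j_b,\omega,G)$ has conditional mean one and depends only on the entries in $G_b$. These variables are conditionally independent across $b$. By Jensen's inequality,
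$$\mathbb E_\omega\exp\Big(m\sum_{b\in\mathcal B}\zeta_b(\mathbf j_b,\omega)\Big)\le\mathbb E_G\,\mathbb E_\omega\prod_{b\in\mathcal B}(1+\bar Z_b)\le2^{NJ}.$$

The level vectors of a run are determined by the list of components that rise, which has length at most $NJ$. There are at most $(N+1)^{NJ}$ such lists. Given a list, there are at most $(NJ+2)^{NJ}$ ways to assign to each batch one of its level vectors or none. By Markov's inequality and a union bound, (b) fails with probability at most
$$\big(2(N+1)(NJ+2)\big)^{NJ}e^{-Nm}\le e^{3NJ\iota-Nm}\le e^{-\iota}.$$

**Part (a).** Condition on $\omega$ and on the level vector of a call. Its holdout families $G^1,\dots,G^I$ are independent copies of $G$. Fix a current batch $b$. By Markov's inequality, each family satisfies $\ln(1+\bar Z_b)\le2m\zeta_b$ with probability at least $1/2$. So at least one does, except with probability $2^{-I}$.

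Each $(G^h,\sigma)$ has the law of $(G,\sigma)$. Markov's inequality, conditionally on $G^h$, gives $|\mathcal U_c|Z_b\le e^\iota\bar Z_b$ except with probability $|\mathcal U_c|e^{-\iota}$. For a holdout with both properties and any $u\in\mathcal U_c$,
$$\mu_uF-\ln P_ue^F\le\frac{\iota+2m\zeta_b}{n_j}\le\kappa_u(1+\zeta_b).$$

Over all $\theta$, calls, components and holdouts, the two parts fail with probability at most
$$Je^{-\iota}+2NJ^2\big(N2^{-I}+2|S||Q||A|Ie^{-\iota}\big)\le\delta/2.\qquad∎$$

### A.4 Proof of Theorem 3

There are no mistakes for $\epsilon>2R/\beta$. For any other $\epsilon\ge\epsilon_0$, choose $\theta\in\Theta$ with $\epsilon\beta/(400R)<\theta\le\epsilon\beta/(200R)$. At an $\epsilon$-mistake, the expected cost exceeds $C^*$ by more than $50\theta$. We work on the events of Lemmas 1 and 2.

**1. Drift.** Put $\xi_u=\min\{1,\kappa_u(4U_c+\zeta_b)\}$, with $\xi_u=1$ at level $0$. Let $\Upsilon=e^F-1\in[-7\theta,2]$. For $u=(x,\pi(x))$ we claim that
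$$\mathrm{gap}(u)/2\le\gamma_xP_u\Upsilon-\Upsilon(x)+3\xi_u.\tag{A.14}$$
If $\xi_u=1$, the right side is at least $1-7\theta$ and the claim holds. Otherwise the two lemmas give $F(x)+\mathrm{gap}(u)-\xi_u\le\gamma_x\ln P_ue^F$. Exponentiating,
$$e^{F(x)}(1+\mathrm{gap}(u)-\xi_u)\le(P_ue^F)^{\gamma_x}\le1+\gamma_xP_u\Upsilon .$$
Since $1/2\le e^{F(x)}\le3$, this proves (A.14).

**2. Charges.** Charge a move $\xi_u$ if its level is below $J$, and a further $1$ if it raises a level. A component makes at most $\Lambda2^{j+1}$ moves at level $j<J$. By Lemma 2(b), the total charge is at most
$$2\Lambda\Big(4J\sum_cU_c+N\Big)+NJ\le11\Lambda J\sum_cU_c=:\Xi .$$
Let $H=\lceil\beta^{-1}\ln(1/\theta)\rceil\le K$. Let $Y_t$ be the charge of steps $t,\dots,t+H-1$, truncated at $1$. Let $\mathbb E_t$ condition on the history and on the draws of all calls made before step $t$.

**3. A mistake forces a charge.** Number the moves from step $t$ by $i=0,1,\dots$, and let $\Gamma_i$ be the product of the first $i$ discounts. Let $\tau$ be the number of moves needed for the charge to reach $1$, capped at $2H$. Then:

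- The first $\tau$ moves follow the current plan, since a level change is charged $1$.
- Their total charge is at most $3Y_t$, since one move is charged at most $2$.
- $\Gamma_\tau\le Y_t+\theta$, since either $Y_t=1$ or $\Gamma_\tau=\gamma^H$.
- Moves at level $J$ have $\xi_u\le2^{-J}(8/\theta+N)\le\theta\beta/2$. They contribute at most $\theta$ to $\sum_{i<\tau}\Gamma_i\xi_{u_i}$.

Telescoping (A.14) up to $\tau$ gives
$$\tfrac12\,\mathbb E_t\sum_{i<\tau}\Gamma_i\,\mathrm{gap}(u_i)\le2\,\mathbb E_t\Gamma_\tau+7\theta+3(3\,\mathbb E_tY_t+\theta).$$
The excess cost of any continuation is its expected discounted sum of gaps. The part after $\tau$ is at most $\mathbb E_t\Gamma_\tau/2$. So the excess cost is at most $25(\mathbb E_tY_t+\theta)$. This applies both to the learner and to its current stationary policy, which agree for the first $\tau$ moves. In either case, an $\epsilon$-mistake implies $\mathbb E_tY_t>\theta$.

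**4. Counting.** The variables $Y_t\in[0,1]$ are defined on the whole probability space, and $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. Moreover, $Y_t$ is determined before step $t+H$. Along each residue class of $t$ modulo $H$, the process $\exp\sum(\mathbb E_tY_t/2-Y_t)$ is therefore a nonnegative supermartingale. By Ville's maximal inequality it stays below $e^\iota$, except with probability $e^{-\iota}$. The union over classes and $\theta$ costs at most $JKe^{-\iota}\le\delta/4$.

The windows within one class are disjoint, so each class has $\sum\mathbb E_tY_t\le2(\Xi+\iota)$. With probability at least $1-\delta$, for all $\epsilon\ge\epsilon_0$, the number of $\epsilon$-mistakes is thus at most
$$\frac{2H(\Xi+\iota)}\theta=O\Big(\frac{\iota^7}{\theta\beta}\Big(N+\frac{N_{\rm eff}}\theta\Big)\Big),$$
using $H=O(\iota/\beta)$, $J=O(\iota)$ and $\Lambda=O(\iota^5)$. Substituting $\theta>\epsilon\beta/(400R)$ completes the proof. ∎

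## Appendix B. Proof of the Lower Bound

As in Strehl et al. [2009] and Lattimore and Hutter [2012], we embed many bandit problems whose outcomes affect the reward for about $1/\beta$ steps. Put $p_0=96\epsilon\beta^2/R$, so that $4p_0\le\min\{\rho_E,\beta/4\}$.

### B.1 Three Families

In each family the state determines a *context* and a binary *flag*. A step pays $R$ if the current flag is $1$, and nothing otherwise. Each of the $N_0$ contexts has a hidden best arm, drawn uniformly and independently from $A_0$ arms.

At each step an *event* occurs with probability $p$, whatever the action. An event overwrites the flag, and the best arm of the current context makes the new flag more likely to be $1$, by $\Delta=p_0/p$. Contexts evolve independently of the actions and the hidden arms.

Let $n=\lfloor|S|/3\rfloor$ and $M=\lfloor|Q|/2\rfloor$. All coordinates start at $0$, unused states are absorbing, and surplus actions copy arm $2$.

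**Family 1 (noisy environment).** The automaton is idle. Environment states are pairs of a context $i\in\mathbb Z_n$ and a flag. Without an event the state is unchanged. An event increments $i$ and draws the flag with mean $1/2+\Delta$ for the best arm and $1/2$ for the others. Here $N_0=n$, $A_0=|A|$ and $p=\min\{\rho_E,\beta/4\}$.

**Family 2 (deterministic automaton).** Environment states are $(i,b)\in\mathbb Z_n\times\{0,1,2\}$. Automaton states are pairs of $v\in\mathbb Z_M$ and a flag. The context is $(i,v)$.

From $(i,\cdot)$, arm $b\in\{1,2\}$ leads to $(i+1,b)$ at an event and to $(i,0)$ otherwise. The automaton ignores the states $(i,0)$. On reading $(i+1,b)$ with $b\ne0$, it sets the flag to $1$ if $b$ is the best arm of $(i,v)$ and to $0$ otherwise. It also increments $v$ if $i+1=0$. Here $N_0=nM$, $A_0=2$, $p=p_0$ and $\Delta=1$.

**Family 3 (noisy automaton, used when $\rho_Q\ge4p_0$).** States and contexts are as in Family 2, but arm $b$ always leads from $(i,\cdot)$ to $(i+1,b)$. On reading this state, the automaton stays put unless an event occurs. At an event it draws the flag as in Family 1, using the best arm of $(i,v)$, and redraws $v$ uniformly. Here $N_0=nM$, $A_0=2$ and $p=\min\{\rho_Q,\beta/4\}$.

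All three families respect the noise bounds and have $p\le\beta/4$. Families 1 and 3 have $\Delta\le1/4$.

### B.2 Proof of Theorem 4

**1. Few events per context.** Number the steps from $0$. Let $X_t$ be the number of events before step $t$ that occurred in the context of step $t$. Then $\mathbb EX_t\le pt/N_0$. In Families 1 and 2, this holds because events cycle through the contexts. In Family 3, at most $t/n$ earlier steps have the same $i$, and each is an event with the same $v$ with probability $p/M$.

Let $k_0=1$ in Family 2, and $k_0=A_0/(32\Delta^2)\ge1$ otherwise. Put $t_0=N_0k_0/(2p)\ge2/\beta$. For $t\le t_0$, Markov's inequality gives $\Pr(X_t<k_0)\ge1/2$.

**2. Wrong arms.** Condition on all event times and contexts, with $X_t<k_0$, and on the best arms of the other contexts. In Family 2 the learner has no information about the current best arm, so it errs with probability $1/2$.

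In Families 1 and 3, compare with the instance in which all arms of this context have mean $1/2$. In that instance, let $e_a$ be the expected number of the $X_t$ events at which arm $a$ was played. The Bernoulli divergence satisfies $\mathrm{kl}(1/2,1/2+\Delta)\le4\Delta^2$. By the chain rule and Pinsker's inequality, the best arm is played at step $t$ with probability at most
$$\frac1{A_0}+\frac1{A_0}\sum_a\sqrt{2\Delta^2e_a}\le\frac12+\sqrt{\frac{2\Delta^2k_0}{A_0}}=\frac34 .$$
In every family, then, each step $t\le t_0$ uses a wrong arm with probability at least $1/8$.

**3. Mistakes.** A newly set flag is worth $B=\gamma R/(1-\gamma(1-p))\ge R/(3\beta)$, so a wrong arm loses exactly $p\Delta B=p_0B$. The loss $V^*(s_t,q_t)-V_t$ equals $p_0B$ times the expected discounted number of wrong arms from step $t$ on. It is at most $\lambda=p_0B/\beta$, and $\lambda\ge32\epsilon$.

For $t\le t_0/2$, the mean loss is at least $\lambda(1-\gamma^{t_0/2})/8\ge\lambda/16$. So the loss exceeds $\lambda/32\ge\epsilon$ with probability at least $1/32$. It follows that, with probability at least $1/64$, at least a $1/64$ fraction of these steps are $\epsilon$-mistakes. Some fixed choice of best arms has the same property, and it yields at least $t_0/128$ mistakes.

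**4. Combining the families.** Up to constant factors, the three values of $t_0$ are
$$\frac{|S||A|\nu_ER^2}{\epsilon^2\beta^3},\qquad\frac{|S||Q|R}{\epsilon\beta^2},\qquad\frac{|S||Q|\nu_QR^2}{\epsilon^2\beta^3}.$$
Since $\nu_E\ge4p_0/\beta$, the first is also $\Omega(|S||A|R/(\epsilon\beta^2))$. If $\rho_Q<4p_0$, Family 3 is unavailable, but the third expression is then at most a constant times the second. Choosing the available family with the largest $t_0$ proves the theorem. ∎
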